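# Hiding a Large-margin Similarity from Pairs and Small Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that an operator $T$ with Hilbert-Schmidt norm $\|T^*T\|_2\le B$ lets the nearest neighbor rule verify a new category from $k$ examples, with margin one and a fixed small risk. For large $k$ and $B\ge C\sqrt k$ we construct a family of such tasks, with different operators, which all have exactly the same distribution of labeled pairs, and even of groups of $c\sqrt k$ examples. On this family every learner stays near chance in the worst case until it receives order $B\sqrt k$ examples of the new category. Up to a factor $\ln k$, that many examples always suffice without any labeled training, given the marginal distribution of the inputs. We also locate the transition. Suppose that the learner is trained on $m$ groups of size about $t$, with $m$ at least a fixed polynomial in $B$ and $t$. The number of examples needed for error $1/4$ then jumps from at most $k$ to about $B\sqrt k$ when $k$ passes $t\min\{t,\ln m\}$, up to constant factors.

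**Keywords:** similarity learning, learning to learn, lower bounds

## 1. Introduction

The reason to learn a notion of similarity is to make future categories cheap. Maurer (2008) gives this idea a precise form for categories represented by one example. The risk of an operator is then an expectation over labeled pairs, and it can be minimized with dimension free guarantees.

A category with many different appearances needs several examples, even under the best representation. In Sections 5.2 and 8 of his paper Maurer suspects that his representations are no longer optimal in this case, and he asks for risk functionals suited to larger future samples. One might hope that a better functional of the same pairs would do, or at least that a few extra future examples would make up the difference.

We show that both hopes fail. A nearly perfect large-margin representation can leave no trace in the pair distribution, and the learner then needs almost as many examples as if it had never been trained. We also determine how large the training groups must be to prevent this.

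### 1.1 Tasks, Episodes and Verifiers

**Assumption 1:** The input space $\mathcal X$ lies in the unit ball of a real separable Hilbert space $H$ and has diameter at most 1. A *category* is a probability measure $\mu$ on $\mathcal X$. A *task* $\tau$ is the law of a random category, and $\bar\mu=\mathbb E\mu$ is its *marginal*.

An *$n$-episode* $(x_1,\dots,x_n,x,r)$ is generated as follows. Draw $\mu\sim\tau$, a *gallery* $(x_1,\dots,x_n)\sim\mu^n$ and a fair sign $r$. Then draw the *query* $x$ from $\mu$ if $r=1$ (a genuine query) and from $\bar\mu$ if $r=-1$ (an impostor). For $n=1$ this is Maurer's balanced pair oracle in the limit of many categories, where independent draws have different labels.

**Assumption 2:** A *learner* knows $\mathcal X$, $\bar\mu$ and all numerical parameters, and receives $m$ independent $t$-episodes. It returns a *$K$-shot verifier*, which is any rule, possibly randomized, for guessing $r$ from the gallery and query of a $K$-episode. The *error* of the learner is the overall probability of a wrong guess on a fresh episode.

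The verifier need not use an operator, and it may adapt to its gallery in any way. Operators enter through the benchmark. Let $\psi(u)=\min\{1,(1-u)_+\}$ be the clipped hinge loss with margin one, the margin used in Maurer's experiments. For an operator $T$ of finite rank define
$$R_k(T)=\mathbb E\,\psi\Big(r\Big(1-\min_{i\le k}\|Tx-Tx_i\|^2\Big)\Big),$$
where the expectation is over a $k$-episode. This bounds the error of the nearest neighbor verifier, which accepts if and only if the minimum is less than 1.

**Definition:** $\mathcal T(k,B,\epsilon)$ is the set of tasks for which some $T$ has $\|T^*T\|_2\le B$ and $R_k(T)\le\epsilon$.

### 1.2 The Lower Bound and Two Converses

Throughout the paper $0<\epsilon\le1/4$ and
$$h=t\min\{t,\ln m\}.$$
The letters $c$ and $C$ denote positive absolute constants. Our main result is the following.

**Theorem 1** *Let $m\ge t/\epsilon$, $k\ge10^6\epsilon^{-6}h$ and $B\ge3\sqrt{k/\epsilon}$. There are a finite input space and a finite family of tasks in $\mathcal T(k,B,\epsilon)$, all with uniform marginal, such that for*
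$$K\le\epsilon^5B\sqrt k/12$$
*every learner has error at least $1/2-\epsilon$ on some task of the family.*

*If $k\ge10^6\epsilon^{-6}t^2$, the tasks can be chosen to have exactly the same law of $t$-episodes, and the conclusion holds even if the learner is given this law.*

For pairs we have $h=1$, so $k$ may be a constant depending only on $\epsilon$. A constant number of examples then suffices under the right operator, while the number needed by a learner with complete knowledge of the pair oracle grows without bound in $B$.

The quantity $B\sqrt k$ is nearly optimal, because it can be attained with no training at all.

**Theorem 2** *If $K\ge C\epsilon^{-5/4}(k+B\sqrt k)\ln(k/\epsilon)$, there is a learner which ignores the training episodes and has error at most $20\sqrt\epsilon$ on every task in $\mathcal T(k,B,\epsilon)$.*

The threshold $h$ is optimal up to a factor depending on $\epsilon$. Below it there is a risk functional of the kind Maurer asked for.

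**Theorem 3** *For all $k,t,m,B$ there is an explicit empirical functional of $m$ independent $t$-episodes whose minimizer $\hat T$ over $\|T^*T\|_2\le B$ satisfies, for every task,*
$$\mathbb E R_k(\hat T)\le\inf_{\|T^*T\|_2\le B}R_k(T)+4e^{-h/(4k)}+\frac{12Bt}{m^{1/4}}.$$

To combine these results fix $\epsilon=10^{-4}$. Let $K^*$ be the least $K$ such that, on every input space, some learner has error at most $1/4$ throughout $\mathcal T(k,B,\epsilon)$. Substitution in the three theorems gives a dichotomy.

**Corollary 4** *Let $B\ge300\sqrt k$ and $m\ge(100Bt)^4$.*

*(i) If $k\le h/16$, then $K^*\le k$.*

*(ii) If $k\ge Ch$, then $cB\sqrt k\le K^*\le CB\sqrt k\ln k$, and the upper bound needs no training episodes.*

With unlimited data the critical group size is thus of order $\sqrt k$. When $B$ and $m$ are polynomial in $k$, it is of order $k/\ln k$.

The scale $h$ is already known from the extrapolation of binomial mixtures, and Theorem 3 transfers an estimator for that problem to operators. The main new finding is what happens beyond this scale: in the worst case almost the whole benefit of training is lost.

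Section 2 collects tools. Sections 3, 4 and 5 prove the three theorems in order, and Section 6 discusses earlier work. An appendix lists the notation.

## 2. Notation and Auxiliary Results

We write $[n]=\{1,\dots,n\}$. For a signed measure $\xi$, the variation measure is $|\xi|$ and its total mass is $\|\xi\|$. For probability measures, $\mathrm{TV}(P,Q)=\|P-Q\|/2$. The Hilbert-Schmidt inner product is $\langle\cdot,\cdot\rangle_2$. The operator $Q_z=\langle\cdot,z\rangle z$ satisfies $\|Q_z\|_2=\|z\|^2$ and $\langle T^*T,Q_z\rangle_2=\|Tz\|^2$. All function classes below are separable, and we omit the usual remarks on measurability.

### 2.1 Vector Contraction

The next statement is symmetrization followed by Corollary 4 of Maurer (2016). The $\sigma_{ij}$ are independent fair signs.

**Theorem 5** *Let $Z_1,\dots,Z_m$ be iid, let $\mathcal G$ be a class of $\mathbb R^J$-valued functions, and let $\ell(z,\cdot)$ be $\Lambda$-Lipschitz in the Euclidean norm for each $z$. Then, for either choice of sign,*
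$$\mathbb E\sup_{g\in\mathcal G}\pm\Big(\frac1m\sum_i\ell(Z_i,g(Z_i))-\mathbb E\ell(Z_1,g(Z_1))\Big)\le\frac{2\sqrt2\Lambda}{m}\,\mathbb E\sup_{g\in\mathcal G}\sum_{i,j}\sigma_{ij}g_j(Z_i).$$

### 2.2 Two Facts about Polynomials

Neither of the following lemmas is new in substance. We prove them in the forms we need.

**Lemma 6** *Let $d\ge2$ and $w_0,a>0$ with $2d^2w_0/a\le1/2$. For each $j\in[d]$ there is a signed measure $\kappa_j$ on $[w_0,a]$ such that*
$$\int w^l\,d\kappa_j=1\{l=j\}\quad(l\in[d]),\qquad\int w\,d|\kappa_j|\le2(2d^2/a)^{j-1}.$$

**Proof** Let $g$ be a polynomial of degree less than $d$. Markov's inequality for polynomials gives $\|g'\|_{[0,a]}\le(2d^2/a)\|g\|_{[0,a]}$ in the supremum norm. It follows that $\|g\|_{[0,a]}\le\|g\|_{[w_0,a]}+\frac12\|g\|_{[0,a]}$. Iterating Markov's inequality, the coefficient of $w^{j-1}$ in $g$ has modulus at most $2(2d^2/a)^{j-1}\|g\|_{[w_0,a]}$.

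By the Hahn-Banach and Riesz theorems, this coefficient is represented by a signed measure $\lambda_j$ on $[w_0,a]$ of norm at most $2(2d^2/a)^{j-1}$. Take $d\kappa_j=w^{-1}d\lambda_j$. ■

**Lemma 7** *For integers $k,t\ge1$ and $0\le d\le t/2$ there is $f:\{0,\dots,t\}\to\mathbb R$ with*
$$\sup_{p\in[0,1]}\big|\mathbb E f(\mathrm{Bin}(t,p))-p^k\big|\le2e^{-(d+1)^2/k},\qquad\|f\|_{\ell_2}\le2\sqrt t\,e^{d^2/t}.$$

**Proof** Write $p=\cos^2(\phi/2)$. Then $C_j(p)=\cos j\phi$ is a polynomial in $p$ of degree $|j|$, and
$$p^k=\sum_{j\in\mathbb Z}b_k(j)C_j(p),\qquad b_k(j)=4^{-k}\binom{2k}{k+j}.$$
Let $\phi$ be uniform on $[0,\pi]$, so that $p\sim\mathrm{Beta}(1/2,1/2)$, and let $N\sim\mathrm{Bin}(t,p)$. The map $g\mapsto\mathbb E[\mathbb E[g(p)|N]\,|\,p]$ is self-adjoint. Since
$$\mathbb E[p^j|N]=\prod_{i=0}^{j-1}\frac{N+1/2+i}{t+1+i},$$
it preserves the polynomials of degree at most $j$. For $j\le t$ it multiplies their coefficient of $p^j$ by $\beta_j=t!^2/((t-j)!(t+j)!)$. The orthogonal polynomials $C_j$ are therefore eigenfunctions, with eigenvalues $\beta_{|j|}$. Define
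$$f(N)=\sum_{|j|\le d}\frac{b_k(j)}{\beta_{|j|}}\,\mathbb E[C_j(p)|N].$$
Then $\mathbb E[f(N)|p]=\sum_{|j|\le d}b_k(j)C_j(p)$. Hoeffding's bound on the binomial tail $\sum_{|j|>d}b_k(j)$ gives the first claim.

For $0\le j\le d$ we have $1/\beta_j=\prod_{i=1}^j(1+j/(t-j+i))\le e^{2d^2/t}$. By orthogonality,
$$\mathbb Ef(N)^2=\sum_{|j|\le d}b_k(j)^2/\beta_{|j|}\le e^{2d^2/t}.$$
The second claim follows because $\Pr\{N=l\}=b_l(0)b_{t-l}(0)\ge b_t(0)^2\ge1/(4t)$ for every $l$. ■

## 3. A Similarity Which Small Groups Do Not Reveal

In this section we prove Theorem 1. The input space is partitioned into large cells by a secret key, and the good operator collapses each cell to a point. Most of a category is spread over cells, in portions large enough for a gallery of size $k$ to meet them.

On their own these portions would reveal the partition, because two draws sometimes come from the same one. We therefore add a small amount of mass which cancels this evidence. The cost of the cancellation must not grow with the size of the cells. Polarization achieves this by expressing the $j$-th moment of a cell through samples of at most $j$ points.

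### 3.1 Parameters, Cells and Keys

Put $n=t+1$ and $d=\min\{n,\lceil\log_2(24mn^2/\epsilon)\rceil\}$. For the last assertion of the theorem put $d=n$ instead. Let
$$a=\frac d{12n},\quad w_0=\frac1{\epsilon k},\quad M=\lfloor\epsilon^3k\rfloor,\quad q=\Big\lceil\frac{2k}{\epsilon M}\Big\rceil,\quad s=\Big\lfloor\frac B3\sqrt{\frac\epsilon k}\Big\rfloor.$$

Since $m\ge t/\epsilon\ge4$, we have $24mn^2/\epsilon\le24m^3$. The first choice of $d$ therefore gives $d\le9\min\{t,\ln m\}$ and $nd\le18h$. The second gives $nd\le4t^2$. In both cases $2\le d\le n$ and $nd\le18\cdot10^{-6}\epsilon^6k$. We also have $M\ge0.99\epsilon^3k$, $q\le3\epsilon^{-4}$ and $s\ge(B/6)\sqrt{\epsilon/k}$. Consequently
$$\rho:=\frac{12qd^2w_0}{a}\le\frac\epsilon{100},\qquad Mw_0\le\epsilon^2,\qquad\frac{2k}\epsilon\le Mq\le\frac{9k}{4\epsilon},\qquad K\le\frac{\epsilon Ms}2.\tag{1}$$
In particular Lemma 6 applies.

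Let $\mathcal X=[M]\times[s]\times\mathbb Z_q$. We embed it in $H$ by $x\mapsto e_x/\sqrt2$, with orthonormal vectors $e_x$. A point $(y,u,v)$ has *block* $y$, *address* $(y,u)$ and *value* $v$. A *cell* is a set $\{y\}\times[s]\times\{v\}$.

A *key* is a function $\theta:[M]\times[s]\to\mathbb Z_q$. It acts on $\mathcal X$ by
$$\Phi_\theta(y,u,v)=(y,u,v+\theta(y,u)).$$
The action extends coordinatewise to tuples and by image to measures. An object fixed by every key is called *invariant*. Products, marginals and linear combinations of invariant measures are invariant.

An object is called *homogeneous* if it is fixed by permutations of $[M]$, permutations of $[s]$ and the addition of a constant to all values. These maps act transitively on $\mathcal X$.

A *piece* is a probability measure $\gamma$ on $\mathcal X$ supported in one block. Let $\nu$ be the law of the piece which is uniform on a uniformly chosen cell.

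### 3.2 Cancelling the Moments

**Lemma 8** *For every $j\ge2$ there are a signed measure $\xi_j$ and a nonnegative measure $\zeta_j$ on pieces, both homogeneous and finitely supported, such that*

*(i) $\int\gamma^{\otimes j}d\xi_j=\int\gamma^{\otimes j}d\nu$;*

*(ii) $\zeta_j$ is invariant, $|\xi_j|\le\zeta_j$ and $\|\zeta_j\|\le6^jq^{j-1}$.*

**Proof** Draw $\gamma\sim\nu$ and then $X_1,\dots,X_j$ iid from $\gamma$. Inclusion-exclusion gives the polarization identity
$$\sum_{I\subseteq[j]}(-1)^{j-|I|}\Big(\sum_{i\in I}\delta_{X_i}\Big)^{\otimes j}=\sum_{\pi}\delta_{X_{\pi(1)}}\otimes\dots\otimes\delta_{X_{\pi(j)}},$$
where $\pi$ runs over the permutations of $[j]$. Let $\nu_b$ be the law of the piece $b^{-1}\sum_{i\le b}\delta_{X_i}$. Taking expectations proves (i) for
$$\xi_j=\sum_{b=1}^j\alpha_b\nu_b,\qquad\alpha_b=(-1)^{j-b}\binom jb\frac{b^j}{j!}.$$
Note that $\sum_b|\alpha_b|\le2^jj^j/j!\le6^j$.

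Let $\bar\nu_b$ be the average of $\Phi_\theta\nu_b$ over all keys. Each possible value of $(X_1,\dots,X_b)$ has probability $(Ms^bq)^{-1}$. After a uniformly random key is applied, the same tuple has probability $(Ms^bq^{b'})^{-1}$, where $b'\le b$ is its number of distinct addresses. Hence $\nu_b\le q^{b-1}\bar\nu_b$, and
$$\zeta_j=q^{j-1}\sum_b|\alpha_b|\bar\nu_b$$
satisfies (ii). All the measures $\nu_b$ and $\bar\nu_b$ are homogeneous. ■

The bound in (ii) does not involve the cell size $s$. Now define measures on pairs $(w,\gamma)$ of a weight and a piece:
$$\Pi_0=\delta_{w_0}\otimes\nu,\qquad\Pi_1=\sum_{j=2}^dw_0^j\big(|\kappa_j|\otimes\zeta_j-\kappa_j\otimes\xi_j\big).$$
By Lemma 8(ii), $\Pi_1$ is nonnegative. Let $(W,\gamma)$ have law proportional to $\Pi_0+\Pi_1$. We mark it *regular* or *irregular* according to the summand from which it is drawn. Always $w_0\le W\le a$.

**Lemma 9** *The measure $\mathbb E[W^l\gamma^{\otimes l}]$ is invariant for every $l\in[d]$. Moreover*
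$$\mathbb E[W1\{\text{irregular}\}]\le(\epsilon/2)\,\mathbb EW.$$

**Proof** For $l=1$ the measure is a multiple of the uniform distribution, by homogeneity. For $2\le l\le d$, Lemma 6 shows that it is proportional to
$$w_0^l\int\gamma^{\otimes l}d\nu-w_0^l\int\gamma^{\otimes l}d\xi_l+\sum_{j=2}^dw_0^j\int w^l\,d|\kappa_j|\int\gamma^{\otimes l}d\zeta_j.$$
The first two terms cancel and the others are invariant.

For the second claim we have $\int w\,d\Pi_0=w_0$, while
$$\int w\,d\Pi_1\le\sum_{j=2}^d2w_0^j\cdot6^jq^{j-1}\cdot2\Big(\frac{2d^2}a\Big)^{j-1}=24w_0\sum_{j=2}^d\rho^{j-1}\le48\rho w_0\le\frac{\epsilon w_0}2.\qquad■$$

### 3.3 The Tasks

Let $(W_i,\gamma_i)$, $i\ge1$, be independent marked copies of $(W,\gamma)$. Define a category by stick-breaking:
$$U_i=\prod_{j<i}(1-W_j),\qquad\pi_i=W_iU_i,\qquad\mu=\sum_{i\ge1}\pi_i\gamma_i.$$
The $\pi_i$ sum to one because $W_i\ge w_0$. Let $\tau_\theta$ be the law of $\Phi_\theta\mu$. These tasks, indexed by the keys, form the family of Theorem 1. Their marginals are uniform by homogeneity.

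Since $\sum_i\mathbb EU_i=1/\mathbb EW$, Lemma 9 gives
$$\mathbb E\sum_{i\text{ irregular}}\pi_i\le\epsilon/2.\tag{2}$$

**Lemma 10** *Every $\tau_\theta$ belongs to $\mathcal T(k,B,\epsilon)$.*

**Proof** Keys permute the vectors $e_x$, so we may take $\theta=0$. Choose orthonormal vectors indexed by the cells, and let $T$ map each embedded point to the vector of its cell. The matrix of $T^*T$ consists of $Mq$ diagonal blocks of size $s\times s$, with all entries equal to 2. By (1),
$$\|T^*T\|_2=2s\sqrt{Mq}\le3s\sqrt{k/\epsilon}\le B.$$
Squared distances under $T$ are 0 or 2. So $R_k(T)$ is the error of the rule which accepts when the query shares a cell with a gallery point.

An impostor is uniform, so it is accepted with probability at most $k/(Mq)\le\epsilon/2$.

Generate each draw from $\mu$ by choosing an index $i$ with probability $\pi_i$ and then a point from $\gamma_i$. A genuine query is accepted if its index is regular and also occurs in the gallery. Given the weights, the probability that its index does not occur is
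$$\sum_i\pi_i(1-\pi_i)^k\le\sum_i(U_i-U_{i+1})e^{-kw_0U_i}\le\int_0^1e^{-kw_0u}du\le\epsilon.$$
With (2), the probability of a false rejection is at most $3\epsilon/2$. Averaging the two kinds of error gives $R_k(T)\le\epsilon$. ■

Next we show that the training data hardly depend on the key. Let $P_l=\mathbb E\mu^{\otimes l}$.

**Lemma 11** *For every key, $\mathrm{TV}(P_n,\Phi_\theta P_n)\le6n^22^{-d}$. If $d=n$, then $P_n$ is invariant.*

**Proof** In law, $\mu=W\gamma+(1-W)\mu'$, where $\mu'$ is a copy of $\mu$ independent of $(W,\gamma)$. For $1\le l\le n$, expand the $l$-th tensor power and move the term without $\gamma$ to the left. This gives
$$Z_lP_l=\sum_{\emptyset\ne I\subseteq[l]}A_I\otimes P_{l-|I|},\qquad A_I=\mathbb E\big[W^{|I|}(1-W)^{l-|I|}\gamma^{\otimes|I|}\big].\tag{3}$$
Here $A_I$ occupies the coordinates in $I$, and
$$Z_l=1-\mathbb E(1-W)^l=\sum_{I\ne\emptyset}\|A_I\|\ge\mathbb EW.$$
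Expanding the power of $1-W$ gives
$$A_I=\sum_{I\subseteq I'\subseteq[l]}(-1)^{|I'|-|I|}\,\mathbb E\big[W^{|I'|}\gamma^{\otimes|I|}\big].$$
Up to sign, a term with $|I'|\le d$ is a marginal of one of the measures in Lemma 9, so it is invariant. Every other term has norm at most $a^{|I'|-1}\mathbb EW$. Hence
$$\sum_{I\neq\emptyset}\|A_I-\Phi_\theta A_I\|\le2Z_l\Sigma,\qquad\text{where }\Sigma=\sum_{d<j\le n}\binom nj2^ja^{j-1}.$$

Put $\Delta_l=\|P_l-\Phi_\theta P_l\|$, with $\Delta_0=0$. Then (3) gives $\Delta_l\le2\Sigma+\max_{l'<l}\Delta_{l'}$, so $\Delta_n\le2n\Sigma$. If $d=n$, then $\Sigma=0$. In general, for $j>d$,
$$\binom nj(2a)^j\le(2ena/j)^j\le(e/6)^j\le2^{-j}.$$
Thus $\Sigma\le2^{-d}/a\le6n2^{-d}$. ■

It remains to show that a large gallery is of no use without the key.

**Lemma 12** *The error of any fixed $K$-shot verifier on $\tau_\theta$, averaged over a uniformly random key, is at least $1/2-3\epsilon/4$.*

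**Proof** Let $\mu^{\rm ad}$ be the address marginal of $\mu\sim\tau_0$, and let $\lambda$ be the uniform distribution on addresses. Condition on the weights and marks. The blocks $y_i$ of the regular pieces are independent and uniform. Each such piece is uniform on the addresses of its block and has $\pi_i\le w_0$. Bounding first moments by standard deviations,
$$\mathbb E\sum_{y\in[M]}\Big|\sum_{i\text{ regular}}\pi_i\big(1\{y_i=y\}-1/M\big)\Big|\le\sqrt{Mw_0}\le\epsilon.$$
The regular pieces thus contribute at most $\epsilon/2$ to the expected total variation distance from $\lambda$. The irregular pieces contribute at most their mass. By (2),
$$\mathbb E\,\mathrm{TV}(\mu^{\rm ad},\lambda)\le\epsilon.\tag{4}$$

An episode of $\tau_\theta$ is the image under $\Phi_\theta$ of an episode of $\tau_0$. Condition on $\mu$, on the gallery before the key is applied, and on the key entries at the addresses in the gallery. This fixes the observed gallery, while all other key entries remain uniform.

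A genuine query therefore equals a given point $(y,u,v)$ with unseen address with probability $\mu^{\rm ad}(y,u)/q$. The points with seen addresses have uniform measure at most $K/(Ms)$. Summing the deficits relative to the uniform distribution, we find that the conditional law of a genuine query is within total variation
$$\mathrm{TV}(\mu^{\rm ad},\lambda)+K/(Ms)$$
of uniform. By (1) and (4), this has expectation at most $3\epsilon/2$.

An impostor is exactly uniform. The acceptance probabilities of genuine queries and impostors thus differ by at most $3\epsilon/2$, which proves the claim. ■

**Proof of Theorem 1** The tasks belong to $\mathcal T(k,B,\epsilon)$ by Lemma 10. A $t$-episode can be generated from $n$ draws of one category, an independent uniform point and a fair sign. By Lemma 11 and the choice of $d$, the laws of the training sample under $\tau_\theta$ and $\tau_0$ are within total variation $\epsilon/4$. They coincide if $d=n$.

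Replacing the training sample by one from $\tau_0$ therefore changes the error of any learner by at most $\epsilon/4$. After this replacement its verifier is independent of the key. Lemma 12 shows that the original error, averaged over the keys, is at least $1/2-\epsilon$. If $d=n$, the law of $t$-episodes does not depend on the key, so giving it to the learner changes nothing. ■

## 4. Verification without Training

We now prove Theorem 2. The operator which serves the whole task may have very large rank. We show that for a typical single category it can be compressed to rank $O(k/\sqrt\epsilon)$. The compressed operator has trace complexity of order $B\sqrt k$, and the gallery is large enough to learn a corresponding verifier directly.

### 4.1 Reduction of the Rank

Let $T$ witness that $\tau\in\mathcal T(k,B,\epsilon)$, and put $L=\lceil\epsilon^{-1/2}\rceil$. Draw independent categories $\mu=\mu_1,\dots,\mu_L$ with galleries $G_1,\dots,G_L$ of size $k$. These are used only in the analysis.

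Let $G_l^\circ$ consist of the points of $G_l$ whose $T$-distance from all the other galleries exceeds 1. Let $P$ be the orthogonal projection onto the span of $T(G_1\cup\dots\cup G_L)$, and put $T'=PT$. Draw fresh queries $x^+\sim\mu$ and $x^-\sim\bar\mu$. Write
$$D(x)=\min_{z\in G_1^\circ}\|T'(x-z)\|,\qquad\min\emptyset=\infty.$$

**Lemma 13** *We have $\|T'\|_2^2\le B\sqrt{Lk}$, and*
$$\Pr\{D(x^-)\le1/2\}\le1/L,\qquad\Pr\{D(x^+)>1/5\}\le50\epsilon+4L\epsilon.$$

**Proof** First, $\|T'\|_2^2=\langle P,TT^*\rangle_2\le\sqrt{Lk}\,\|T^*T\|_2$.

The operators $T$ and $T'$ agree on all gallery points, so the sets $T'G_l^\circ$ have mutual distances greater than 1. The point $T'x^-$ is therefore within $1/2$ of at most one of them. The $L$ indices are exchangeable, which gives the bound $1/L$.

Each of the two conditional risks of $T$, given $r$, is at most $2\epsilon$. A genuine query at distance more than $1/5$ has loss at least $1/25$. So, except with probability $50\epsilon$, some $z\in G_1$ has $\|T(x^+-z)\|\le1/5$. If this $z$ lies in $G_1^\circ$, then $D(x^+)\le1/5$.

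Otherwise $x^+$ is within $T$-distance $6/5$ of some $G_l$ with $l\ge2$. For that gallery $x^+$ is an impostor, and its loss is at least $2-36/25>1/2$. For each $l$ this has probability at most $4\epsilon$. ■

### 4.2 The Verifier

Put $J=\lceil800\ln(k/\epsilon)\rceil$. Let $\varphi$ equal 1 on $(-\infty,0.18]$, equal 0 on $[0.28,\infty]$ and be linear in between. Let $\mathcal F$ be the class of functions
$$g(x)=\varphi\Big(\min_{\alpha\in A}\frac1J\sum_{j=1}^J\big(1-\cos(\langle v_j,x\rangle-\alpha_j)\big)\Big).$$
Here $v_j\in H$ with $\sum_j\|v_j\|^2\le16JB\sqrt{Lk}$, and $A$ is a set of at most $k$ vectors whose entries lie in $\{2\pi l/64:0\le l<64\}$. The empty set gives $g=0$.

Given a gallery $x_1,\dots,x_K$, the verifier chooses $\hat g\in\mathcal F$ to maximize
$$\frac1K\sum_ig(x_i)-\int g\,d\bar\mu,$$
and it accepts $x$ with probability $\hat g(x)$. Its error is $\frac12-\frac12\mathbb E\int\hat g\,d(\mu-\bar\mu)$.

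**Proof of Theorem 2** We first exhibit a good random member $g^*$ of $\mathcal F$. Let $\omega_1,\dots,\omega_J$ be independent standard Gaussian vectors in the range of $P$, and put $v_j=2T'^*\omega_j$. Let $A$ consist of the vectors $(\langle v_j,z\rangle)_j$ for $z\in G_1^\circ$, rounded to the grid modulo $2\pi$. If the norm constraint fails, take $g^*=0$.

If $T'\neq0$, then $\|T'^*\omega_j\|^2/\|T'\|_2^2$ is a convex combination of squared standard normal variables. By Jensen's inequality its moment generating function at $1/4$ is at most $\sqrt2$. The norm constraint therefore fails with probability at most $(\sqrt2/e)^J\le\epsilon$.

For fixed $x$ and $z$, the variables $1-\cos\langle v_j,x-z\rangle$ lie in $[0,2]$ and have mean
$$1-\exp\big(-2\|T'(x-z)\|^2\big).$$
This mean is at most $0.08$ at distances up to $1/5$, and at least $0.39$ at distances above $1/2$. By Hoeffding's inequality, each one-sided deviation of their average by $0.05$ has probability at most $e^{-J/800}\le\epsilon/k$. Rounding changes the average by at most $\pi/64<0.05$. Lemma 13 and a union bound over $z$ now give
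$$\mathbb Eg^*(x^+)\ge1-52\epsilon-4L\epsilon,\qquad\mathbb Eg^*(x^-)\le1/L+\epsilon.$$
Given $\mu$, the function $g^*$ is independent of the queries. Hence
$$\mathbb E\sup_{g\in\mathcal F}\int g\,d(\mu-\bar\mu)\ge1-53\epsilon-4L\epsilon-1/L\ge1-36\sqrt\epsilon.\tag{5}$$

For the estimation error fix $\mu$ and $A$. Let $Z_A$ be the supremum of $K^{-1}\sum_ig(x_i)-\int g\,d\mu$ over the admissible $v_j$. As a function of $(\langle v_j,x\rangle)_j$, the value $g(x)$ is $10/\sqrt J$-Lipschitz. Theorem 5 and the Cauchy-Schwarz inequality give
$$\mathbb EZ_A\le\frac{2\sqrt2}K\cdot\frac{10}{\sqrt J}\cdot\sqrt{16JB\sqrt{Lk}}\cdot\sqrt{JK}=80\sqrt{2JB\sqrt{Lk}/K}.$$
By the bounded difference inequality, $Z_A-\mathbb EZ_A$ is subgaussian with variance proxy $1/(4K)$. There are at most $65^{Jk}$ sets $A$, so
$$\mathbb E\max_AZ_A\le80\sqrt{2JB\sqrt{Lk}/K}+\sqrt{Jk\ln(65)/(2K)}.$$
For a suitable $C$ in the hypothesis of the theorem, this is at most $4\sqrt\epsilon$.

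Compare $\hat g$ with any fixed $g$, conditionally on $\mu$, and use (5). This gives $\mathbb E\int\hat g\,d(\mu-\bar\mu)\ge1-40\sqrt\epsilon$, so the error is at most $20\sqrt\epsilon$. ■

## 5. A Risk Functional for Larger Future Samples

To prove Theorem 3 we estimate the nearest neighbor loss in a gallery of size $k$ by a signed combination of the losses of all neighbors in a gallery of size $t$.

Take $f$ from Lemma 7 with $d=\lfloor\sqrt h/2\rfloor\le t/2$. Its approximation error is at most $\beta=2e^{-h/(4k)}$, and $\|f\|_{\ell_2}\le2\sqrt t\,m^{1/4}$.

For an episode and an operator $T$, put $D_i=\|Tx-Tx_i\|^2$ and
$$Y_i=\begin{cases}\min\{1,D_i\}&\text{if }r=1,\\ \min\{1,(D_i-1)_+\}&\text{if }r=-1.\end{cases}$$
The loss in the definition of $R_k(T)$ equals $(1-r)/2+r\min_{i\le k}Y_i$. For a $t$-episode, sort the values as $Y_{[1]}\ge\dots\ge Y_{[t]}$ and define
$$F=\int_0^1f\big(\#\{i:Y_i>u\}\big)\,du=f(0)+\sum_{l=1}^t\big(f(l)-f(l-1)\big)Y_{[l]}.\tag{6}$$
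The empirical functional $\hat R(T)$ is the average of $(1-r)/2+rF$ over the $m$ training episodes.

**Proof of Theorem 3** Given $(\mu,x,r)$, the $Y_i$ are iid. Let $p(u)$ be the conditional probability that $Y_1>u$. The conditional expectations of $\min_{i\le k}Y_i$ and of $F$ are, respectively,
$$\int_0^1p(u)^k\,du\qquad\text{and}\qquad\int_0^1\mathbb Ef\big(\mathrm{Bin}(t,p(u))\big)\,du.$$
Hence $\tilde R(T)=\mathbb E\hat R(T)$ satisfies $|\tilde R(T)-R_k(T)|\le\beta$ for every $T$.

Sorting is a contraction in the Euclidean norm. By (6), $F$ is therefore $2\|f\|_{\ell_2}$-Lipschitz in $(D_1,\dots,D_t)$. Let $z_{ij}$ be the difference between the query and the $j$-th gallery point of episode $i$. Then
$$\mathbb E\sup_{\|T^*T\|_2\le B}\sum_{i,j}\sigma_{ij}\langle T^*T,Q_{z_{ij}}\rangle_2\le B\,\mathbb E\Big\|\sum_{i,j}\sigma_{ij}Q_{z_{ij}}\Big\|_2\le B\sqrt{mt}.$$
Theorem 5 yields
$$\mathbb E\sup_{\|T^*T\|_2\le B}\big(\tilde R(T)-\hat R(T)\big)\le4\sqrt2\,\|f\|_{\ell_2}B\sqrt{t/m}\le12Bt\,m^{-1/4}.$$
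For every admissible $T$ we have $\mathbb E\hat R(\hat T)\le\tilde R(T)\le R_k(T)+\beta$. Also $R_k(\hat T)\le\tilde R(\hat T)+\beta$. Combining these inequalities proves the theorem. ■

## 6. Related Work

Generalization bounds for learned metrics have been developed further by Verma and Branson (2015), who also give lower bounds, and by Cao, Guo and Ying (2016). These results ask how much data is needed to estimate a risk which the data determine. In Theorem 1, unlimited data determine neither the relevant risk nor any useful verifier.

Cao, Law and Fidler (2020) study the mismatch between training and test shots for prototypical networks. Aliakbarpour et al. (2024) find the exact number of examples per task needed to learn a shared linear representation for halfspaces in the realizable case. Their threshold depends on the dimension of the representation, and their benchmark is the best specialized classifier. Ours depends on the size of the future gallery. Vandermeulen and Scott (2019) determine the group size needed to identify a finite mixture of measures. A failure of identifiability does not by itself prevent verification, since a verifier can adapt to its gallery.

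The closest work on the threshold concerns the estimation of a single number. Orlitsky, Suresh and Wu (2016) find a logarithmic horizon for predicting unseen species. Wu and Yang (2019) and Polyanskiy and Wu (2019) develop the duality between moment matching and approximation which underlies Lemma 6.

For the extrapolation of $\mathbb Ep^k$ from $m$ binomial counts with $t$ trials each, Singh and Singh (2026) study identifiability. The preprint *Statistical Limits and Adaptive Estimation of pass@N* (2026) obtains both the square-root and the $t\ln m$ restriction, with an estimator based on a truncated Chebyshev expansion. The scale $h$ and the idea of Lemma 7 should be credited to this line of work. Those lower bounds make the value of a risk uncertain. They do not exclude a good verifier, particularly one with many more than $k$ examples. To our knowledge Theorem 1, the matching order $B\sqrt k$ in Theorem 2 and the resulting dichotomy are new.

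Several other ingredients are borrowed. The eigenfunctions in Lemma 7 are classical; see Diaconis, Khare and Saloff-Coste (2008). The recursion (3) is the regenerative property of stick-breaking (Sethuraman, 1994; Gnedin and Pitman, 2005). The keys act as a one-time pad (Shannon, 1949). Section 4.2 uses the random features of Rahimi and Recht (2007). The passage to Hilbert-Schmidt space in Section 5 is due to Maurer (2008).

## 7. Conclusion

Maurer's guarantee for one future example cannot be extended to large galleries by any method based on pairs. With larger groups it can be extended to galleries of size about $t\min\{t,\ln m\}$. Beyond that point, under the conditions of Corollary 4, training saves at most a logarithmic factor of examples in the worst case.

Several questions remain. The powers of $\epsilon$ are not optimized, and we do not know whether the logarithm in Theorem 2 is necessary. The proof of that theorem uses the wide gap provided by margin one, and the order $B\sqrt k$ may change for small margins. The functional of Section 5 is not convex, and we make no claim that it can be minimized efficiently.

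## Appendix A. Table of Symbols

| Symbol | Meaning | Section |
|---|---|---|
| $\mu,\ \tau,\ \bar\mu$ | category, task, marginal | 1.1 |
| $m,\ t$ | number and gallery size of training episodes | 1.1 |
| $k,\ K$ | gallery sizes of the benchmark and of the learner | 1.1 |
| $R_k(T)$ | nearest neighbor risk with margin one | 1.1 |
| $\mathcal T(k,B,\epsilon)$ | tasks admitting a good operator | 1.1 |
| $h$ | $t\min\{t,\ln m\}$ | 1.2 |
| $\kappa_j$ | signed measure isolating the $j$-th moment | 2.2 |
| $M,\ q,\ s$ | number of blocks, cells per block, cell size | 3.1 |
| $\Phi_\theta$ | permutation defined by a key | 3.1 |
| $\Pi_0,\ \Pi_1$ | measures of regular and irregular pieces | 3.2 |

## References

M. Aliakbarpour, K. Bairaktari, G. Brown, A. Smith, N. Srebro and J. Ullman. Metalearning with very few samples per task. In *COLT*, 2024.

Q. Cao, Z.-C. Guo and Y. Ying. Generalization bounds for metric and similarity learning. *Machine Learning*, 102, 2016.

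T. Cao, M. Law and S. Fidler. A theoretical analysis of the number of shots in few-shot learning. In *ICLR*, 2020.

P. Diaconis, K. Khare and L. Saloff-Coste. Gibbs sampling, exponential families and orthogonal polynomials. *Statistical Science*, 23, 2008.

A. Gnedin and J. Pitman. Regenerative composition structures. *Annals of Probability*, 33, 2005.

A. Maurer. Learning similarity with operator-valued large-margin classifiers. *Journal of Machine Learning Research*, 9:1049–1082, 2008.

A. Maurer. A vector-contraction inequality for Rademacher complexities. In *ALT*, 2016.

A. Orlitsky, A. T. Suresh and Y. Wu. Optimal prediction of the number of unseen species. *PNAS*, 113, 2016.

Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616, 2019.

A. Rahimi and B. Recht. Random features for large-scale kernel machines. In *NIPS*, 2007.

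J. Sethuraman. A constructive definition of Dirichlet priors. *Statistica Sinica*, 4, 1994.

C. E. Shannon. Communication theory of secrecy systems. *Bell System Technical Journal*, 28, 1949.

P. Singh and P. Singh. What fixed-rollout pass@k evaluations can identify. arXiv:2609.09245, 2026.

*Statistical Limits and Adaptive Estimation of pass@N.* arXiv:2612.08876, 2026.

R. Vandermeulen and C. Scott. An operator theoretic approach to nonparametric mixture models. *Annals of Statistics*, 47, 2019.

N. Verma and K. Branson. Sample complexity of learning Mahalanobis distance metrics. In *NIPS*, 2015.

Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 47, 2019.
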